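# A Scalable and Data Efficient Markov Blanket Filter That Tolerates Arbitrary Deterministic Relationships Among the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature subset selection with many variables, few instances, and exact or almost exact functional relationships among the features. For fixed accuracy and local parameters, our filter returns an approximate Markov blanket of polylogarithmic size from polylogarithmically many instances, in time nearly quadratic in the number of variables. Faithfulness is not assumed. It suffices that the tables of the target and its children be bounded away from zero and carry one small random parameter per blanket member. The rest of the Bayesian network is arbitrary. If the target and each member also remain jointly uncertain given the other variables, a nearly linear time variant retains the whole Markov boundary, with a sample size quasi-polynomial in the boundary size $k$. Under faithfulness alone, this takes $2^{k/2}$ instances.

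## 1 Introduction

A Markov blanket of a class variable $T$ is a set of features that carries all the information the features have about $T$. Finding a small blanket is a standard formulation of feature subset selection [1, 2, 3]. The hard case is that of $n$ features, far fewer than $n$ instances, and strong redundancy among the features.

Rodrigues de Morais and Aussem [4] set three goals for this case. A method should cope with very many variables and very few instances, it should be provably correct, and it should handle almost deterministic relationships (ADR) without detecting them. Their algorithm MBOR filters the variables, calls a weak learner repeatedly, and accepts an edge when either endpoint sees it (the "OR condition"). Its correctness proof assumes faithfulness and error-free independence tests. The proof therefore gives no sample size and does not cover the failures that ADR cause.

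In this paper, we show that a filter can meet the three goals together. We replace faithfulness by a local form of its usual justification, namely that parameters are not finely tuned. Each of the $k$ members of the graphical Markov boundary has one strength parameter, drawn from an interval of length $\sigma$. The tables of $T$ and its children must be bounded away from zero, but may have any size and contain any interactions. All other tables are unrestricted, so they may compute arbitrary circuits. We prove two results.

- **With arbitrary ADR (Theorem 6).** For fixed $k$, $\sigma$, accuracy and lower bound on the local tables, $\mathrm{polylog}(n)$ instances and time $n^2\,\mathrm{polylog}(n)$ suffice to select $\mathrm{polylog}(n)$ features that form an approximate blanket. This holds even when there are many different Markov boundaries.
- **With ADR only away from the boundary (Theorem 7).** With $\sigma=1/k$ and fixed noise levels, $N^*=(k\log n)^{O(\log 2k)}$ instances and time $n\,\mathrm{poly}(N^*)$ suffice to select at most $2N^*$ features that include the entire boundary. The table of $T$ may have $2^k$ unrelated entries, so for large $k$ almost none of them is ever observed.

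In both results, the exponent of $n$ is independent of the number of parents. The results are theoretical, and their constants are large.

Section 2 defines the model. Section 3 explains the obstacles and reviews earlier work. Section 4 presents the algorithm, which we call BoostMB. Its correctness is proved in Section 5 and its running time is bounded in Section 6.

## 2 Preliminaries

The target $T$ and the features $\mathbf X=(X_1,\dots,X_n)$, $n\ge3$, take values in $\{0,1\}$. They are nodes of a Bayesian network $\langle\mathcal G,P\rangle$: the graph $\mathcal G$ is directed and acyclic, and $P$ is the product of one conditional probability table per node. Let $\mathbf{PC}_T$ be the set of parents and children of $T$. The *spouses* are the other parents of its children that are not in $\mathbf{PC}_T$. Together they form the graphical boundary $\mathbf{MB}_T$, of size $k\ge1$. The network may have hidden nodes outside $\mathbf{MB}_T$.

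The set $\mathbf{MB}_T$ is always a Markov blanket, that is, $P(T=1\mid\mathbf X)=P(T=1\mid\mathbf{MB}_T)$. A minimal blanket is a *Markov boundary*. The distribution is *faithful* if its only conditional independences are those implied by $\mathcal G$, and then $\mathbf{MB}_T$ is the unique boundary. In the spirit of [1], we measure the information lost by a set $\mathbf A$ of features by its *defect*
$$\Delta(\mathbf A)=E\,\big|P(T=1\mid \mathbf X)-P(T=1\mid\mathbf A)\big|.$$
The defect vanishes exactly on Markov blankets. Keeping only $\mathbf A$ raises the Bayes classification error by at most $\Delta(\mathbf A)$.

We attach a *marker* $M_i$ to each $X_i\in\mathbf{MB}_T$. If $X_i\in\mathbf{PC}_T$, then $M_i=X_i$. If $X_i$ is a spouse, we fix a common child $X_{c(i)}$ and put $M_i=\mathbf 1[X_i=X_{c(i)}]$. Each member can be read off from at most two markers.

**Definition 1.** *Let $b,\sigma\in(0,1]$. A $(b,\sigma)$-perturbed network is a family of networks $\langle\mathcal G,P_\theta\rangle$, $\theta\in[0,\sigma]^k$, with one coordinate per member of $\mathbf{MB}_T$. The laws $P_\theta(T,\mathbf X)$ have a common support, are continuously differentiable in $\theta$, and satisfy on that support*
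$$b\le(2T-1)(2M_i-1)\,\frac{\partial}{\partial\theta_i}\ln P_\theta(T,\mathbf X)\le1 .\tag{1}$$

Thus raising $\theta_i$ favors the instances in which $T$ agrees with $M_i$. The family is chosen arbitrarily. Then $\theta$ is drawn once, uniformly from $[0,\sigma]^k$, and all instances are drawn independently from the same $P_\theta$. The learner knows neither the family nor $\theta$. This is a smoothed analysis in the sense of [5].

For the main example, start from any network $P^0$. Assign each parent's parameter to the table of $T$, each child's parameter to its own table, and each spouse's parameter to the table of $X_{c(i)}$. For each of these tables, say that of $V$, set
$$P_\theta(v\mid \mathrm{pa})\ \propto\ P^0(v\mid\mathrm{pa})\,\exp\Big(\sum_{i\text{ assigned to }V}\theta_i\,\mathbf 1[T=M_i]\Big).\tag{2}$$
Leave all other tables unchanged. Flipping $V$ flips each indicator in (2), so the middle term of (1) equals $1-P_\theta(v\mid\mathrm{pa})$. Hence (1) holds whenever the entries of these local tables stay in $[b,1-b]$. If $\sigma\le1/k$, no log-odds moves by more than 1.

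Finally, write $P_\theta(T=1\mid\mathbf X)=\pi_\theta(\mathbf{MB}_T)$ with $\pi_\theta:\{0,1\}^k\to[0,1]$. Let $\Lambda_i$ be the supremum, over $\theta$ and the other arguments, of the change in $\pi_\theta$ caused by flipping $X_i$. We let $\Lambda\ge1$ be any upper bound on the *total influence* $\sum_i\Lambda_i$. One may always take $\Lambda=k$.

## 3 Problems with Blanket Discovery from Few Instances

### 3.1 Faithfulness Does Not Control the Cost

Almost all choices of tables are faithful [6], but faithful distributions can be very close to unfaithful ones [7]. For example, a noisy parity of $k$ features requires $n^{\Omega(k)}$ effort from statistical query algorithms [8], and an arbitrarily small change of its table makes it faithful. Faithfulness does not give data efficiency either. The following is a standard birthday argument; see [9] for sharp bounds of this kind.

**Theorem 1.** *Suppose an algorithm uses $N$ instances and outputs at most $n/4$ features. Suppose that its output contains $\mathbf{MB}_T$ with probability at least $3/4$ on every faithful network with $|\mathbf{MB}_T|=k$ and all table entries in $[1/4,3/4]$. Then $N\ge2^{k/2}$.*

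*Proof:* Let the features be independent fair bits. Give $T$ a uniformly random set of $k$ parents and independent table entries, uniform on $[1/4,3/4]$.

Faithfulness requires a parent $X_i$ to depend on $T$ given any set of other variables, and two parents $X_i,X_j$ to be dependent given any set containing $T$. Each failure forces a polynomial in the entries to vanish. This polynomial is not identically zero, as a table depending only on $X_i$, or only on $X_i\oplus X_j$, shows. So the network is almost surely faithful.

Two instances agree on all parents with probability at most $N^2/2^{k+1}$. Given the parents and the features, if no two instances agree, the labels are independent fair bits. So, up to this error in total variation, the data are independent of the parent set. The success probability is therefore at most $1/4+N^2/2^{k+1}$. □

### 3.2 Deterministic and Almost Deterministic Relationships

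If a neighbor of $T$ is almost a function of other features, conditioning on them makes it look irrelevant. With exact relationships, the Markov boundary need not be unique [10]. Detecting the relationships first is no remedy, since they may themselves be hidden parities.

Random parameters do not remove the difficulty in an obvious way. They make one test, fixed in advance, unlikely to suffer an accidental cancellation. But marginal tests may retain all $n$ features, and further pruning uses conditioning sets that depend on the data, hence on $\theta$. There are too many such sets for a union bound. Moreover, the law of the descendants of $T$ moves with $\theta$, so the features cannot be treated as a fixed design.

### 3.3 Existing Alternatives

Constraint-based methods have been adapted to determinism and multiple boundaries [4, 10, 11]. Recent work handles parity-type interactions by searching over groups of variables [12]. Their guarantees presuppose correct test decisions. Sure screening [13] has finite-sample guarantees, under conditions on the dependence among the features.

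For Markov random fields with bounded interactions of order $r$, logarithmically many instances suffice, with running time $n^{O(r)}$ [14, 15]. The exponent can be made independent of $r$ if one observes dynamics instead of independent instances [16].

The closest results concern smoothed learning. Kalai, Samorodnitsky and Teng [17] treat perturbed product distributions. Chandrasekaran and Klivans [18] learn functions of few variables over Markov random fields of logarithmic degree with perturbed external fields. In their settings they obtain more than we do, namely a classifier in polynomial time. However, they restrict the distribution of all the features in ways that exclude deterministic relationships, and the label is a function of the features. We constrain only the tables in which $T$ occurs, and we allow $T$ to have descendants.

## 4 New Method

BoostMB (Algorithm 1) takes two ideas from [4]: strengthen a weak learner, and examine an edge from both endpoints. It grows a set $\mathbf A$ of selected features. It also maintains a predictor $g_0$ of $Z_0=T$, and a predictor $g_j$ of each candidate marker $Z_j$. All predictors are functions of $\mathbf A$ with values in $[0,1]$. We write $\mathrm{clip}$ for the projection onto $[0,1]$.

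In each round, the weak learner *WeakFit* (Algorithm 2) regresses the residual $R_0=T-g_0$ on the residuals $R_j=Z_j-g_j$. It leaves only a tiny correlation with each of them, whatever $\theta$ is. Now let $Z_j=M_i$. Because the predictors are clipped, $R_0$ and $R_j$ have the signs of $2T-1$ and $2M_i-1$. By (1), raising $\theta_i$ pushes their correlation upward at a rate of at least $b\,E|R_0R_j|$. The regression must absorb this push. We will show that it can do so only if the variables it weights help to predict $T$ **or** help to predict $M_i$. Such improvements cannot continue for long.

The sample grows geometrically from round to round. This keeps the earlier rounds, which also depend on $\theta$, from absorbing the push. Given the number of rounds $L$ and a tolerance $\eta\in(0,1/2]$, put
$$N_\ell=\lceil\sigma^{-2}\rceil\,\Gamma^{2\ell},\qquad \mu_\ell=\sqrt{\Gamma/N_\ell},\qquad H=\ln(12n^2N_L),$$
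where $\Gamma$ is the least positive integer with $\Gamma\ge4096H^3/\eta^2$. Since $H=O(\ln(n/\sigma)+L\ln\Gamma)$, the total number of instances is
$$N^*=\sum_{\ell=1}^LN_\ell\le\sigma^{-2}\big(L\ln(n/\sigma)/\eta\big)^{O(L)}.\tag{3}$$

---

**Algorithm 1.** *BoostMB*

**Require:** $T$: target; $N^*$ instances; $\sigma,L,\eta$; $\rho\in(0,1/2)$; mode: *full* or *local*
**Ensure:** $\mathbf A$: selected features

Start with $\mathbf A=\emptyset$ and every predictor equal to $1/2$. For $\ell=1,\dots,L$, with $N=N_\ell$ and $\mu=\mu_\ell$, run the following phases.

**Phase I:** *Form the residuals*

1. Let $Z_1,\dots,Z_{m-1}$ be all features $X_i$ and all indicators $\mathbf 1[X_i=X_{i'}]$, $i<i'$. In local mode, use only the pairs that meet $\mathbf A$. A candidate keeps its predictor between rounds.
2. Set $R_j=Z_j-g_j$ for $0\le j<m$, and $R_m=\mathbf 1[g_0\ge1-\rho]-\mathbf 1[g_0\le\rho]$.

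**Phase II:** *Call the weak learner*

3. Obtain $w,a^0,\dots,a^{m-1}$ from *WeakFit* on $N$ fresh instances. Set $W=\sum_pw_p$.

**Phase III:** *Select features and update the predictors*

4. Draw $p_1,\dots,p_N\in\{1,\dots,m\}$ independently, with probabilities $w_p/W$.
5. For each drawn $p<m$, add the features occurring in $Z_p$ to $\mathbf A$.
6. For all $0\le j<m$, replace $g_j$ by $\mathrm{clip}(g_j+\tilde f_j)$, where, with the residuals of line 2,
$$\tilde f_j=\frac WN\sum_{r=1}^N\frac{a^j_{p_r}}{w_{p_r}}R_{p_r}.$$

---

**Algorithm 2.** *WeakFit*

**Require:** $R_0,\dots,R_m$: residuals; $z_1,\dots,z_N$: instances; $\mu$: penalty
**Ensure:** $w\in\mathbb R^m$: weights; $a^0,\dots,a^{m-1}\in\mathbb R^m$: coefficients

1. Draw $\gamma_1,\dots,\gamma_N$ independently and uniformly from $[0,2]$. Define $\langle u,v\rangle_\gamma=\frac1N\sum_r\gamma_ru(z_r)v(z_r)$.
2. With $\psi(x)=\int_0^x\operatorname{arsinh}(my)\,dy$, let $a^0$ minimize
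$$\tfrac12\Big\|R_0-\sum_{p=1}^ma_pR_p\Big\|_\gamma^2+\mu\sum_{p=1}^m\psi(a_p).$$
3. Set $w_p=1/\psi''(a^0_p)=\sqrt{(a^0_p)^2+m^{-2}}$.
4. For $1\le j<m$, let $a^j$ minimize
$$\Big\|R_j-\sum_{p=1}^ma_pR_p\Big\|_\gamma^2+\mu\sum_{p=1}^m a_p^2/w_p .$$

---

By induction, every predictor is a function of the current set $\mathbf A$. Also $|R_j|\le1$, $m\le n^2$ and $|\mathbf A|\le2N^*$. The extra function $R_m$ keeps $g_0$ from being confidently wrong.

Several ingredients are borrowed. Clipped updates with a squared-error potential are familiar from boosting proofs of regularity lemmas [19]. The penalty $\psi$ is the hyperbolic entropy of [20], and the sampling in Phase III is Maurey's method [21]. Differentiating the mean of a statistic along a random parameter is the device behind fingerprinting and score attacks in differential privacy [22]. There it proves lower bounds, whereas here it proves that an algorithm makes progress.

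## 5 Proof of Correctness Under Local Perturbation

We establish three facts about a single round, then the key inequality, and then the two main results. We write $\mathbb E$ and $\mathbb P$ for averages over $\theta$, the data and the algorithm's coins. We write $E_\ell$ for the average over round $\ell$, given $\theta$ and the earlier rounds. Finally, $E_\theta$ averages over one new instance, with all predictors held fixed.

Within a round, put
$$f_j=\sum_{p=1}^ma^j_pR_p,\qquad c_p=\langle R_0-f_0,R_p\rangle_\gamma,\qquad \|f\|_N^2=\frac1N\sum_rf(z_r)^2,\qquad B=\frac4\mu.$$
Then $B^2/N=16/\Gamma$, and both $\ln(3mB)$ and $\ln(2N)$ are at most $H$. Let $N_{<\ell}$ be the number of instances used before round $\ell$. Since $N_{<\ell}\le2N_{\ell-1}$ and $\sigma^{-2}\le N_{\ell-1}$, we have
$$\mu H\big(\sqrt{N_{<\ell}}+2/\sigma\big)\le4H/\sqrt\Gamma\le\eta.\tag{4}$$

**Theorem 2.** *For every sample and every $\gamma\in[0,2]^N$, the following hold for $0\le j<m$.*

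*(a) $W\le B$, $\ \sum_p(a^j_p)^2/w_p\le B$, and $\|a^j\|_1\le B$.*

*(b) $|c_p|\le\mu H$ for $1\le p\le m$.*

*(c) $\|R_j-f_j\|_\gamma^2\le\|R_j\|_\gamma^2-\|f_j\|_\gamma^2$.*

*(d) If $j\ge1$, then $c_j$ is a smooth function of $\gamma$, and*
$$\frac{\partial c_j}{\partial\gamma_r}=\frac1N\,(R_0-f_0)(z_r)\,(R_j-f_j)(z_r).$$

*Proof:* Both objectives are strictly convex and coercive, so their minimizers are unique.

(a) The first objective is at most 1 at $a=0$. Since $\operatorname{arsinh}2>1$, we have $\psi(x)\ge|x|-2/m$. Hence $\|a^0\|_1\le1/\mu+2$ and $W\le1/\mu+3\le B$. As $|a^0_p|\le w_p$, this gives $\sum_p(a^0_p)^2/w_p\le B$. The second objective is at most 2 at $a=0$, so $\sum_p(a^j_p)^2/w_p\le2/\mu\le B$ for $j\ge1$. The bound on $\|a^j\|_1$ follows by Cauchy–Schwarz.

(b) The optimality condition for $a^0$ is
$$c_p=\mu\operatorname{arsinh}(ma^0_p).\tag{5}$$
So $|c_p|\le\mu\ln(3mB)\le\mu H$.

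(c) By (5), $\langle R_0-f_0,f_0\rangle_\gamma=\sum_pa^0_pc_p\ge0$. For $j\ge1$, optimality gives $\langle R_j-f_j,f_j\rangle_\gamma=\mu\sum_p(a^j_p)^2/w_p\ge0$. Now expand $\|(R_j-f_j)+f_j\|_\gamma^2$.

(d) Let $G=(\langle R_p,R_q\rangle_\gamma)_{p,q=1}^m$ and $D=\operatorname{diag}(w)$. The matrix $G+\mu D^{-1}$ is positive definite, so $a^0$ is smooth in $\gamma$ by the implicit function theorem. Let $v$ be the vector with entries $v_p=\frac1N(R_0-f_0)(z_r)R_p(z_r)$, and let a dot denote $\partial/\partial\gamma_r$.

The definition of $c$ gives $\dot c=v-G\dot a^0$, while (5) gives $\dot c=\mu D^{-1}\dot a^0$. Therefore
$$\dot c=v-G(G+\mu D^{-1})^{-1}v.$$
The normal equations for $a^j$ say that $a^j$ is the $j$th row of $G(G+\mu D^{-1})^{-1}$. Thus $\dot c_j=v_j-\sum_pa^j_pv_p$, as claimed. □

The next theorem relates the weighted sample to the unweighted sample and to the population. Part (a) adapts the sampling argument used for margin bounds [23].

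**Theorem 3.** *Let $\mathcal F=\{\sum_{p=1}^ma_pR_p:\|a\|_1\le B\}$. For $0\le j<m$, let $e_j(f)=(Z_j-\mathrm{clip}(g_j+f))^2$. Then*

*(a) $\displaystyle E_\ell\sup_{f\in\mathcal F}\big(\|f\|_N^2-8\|f\|_\gamma^2\big)\le\eta$,*

*(b) $\displaystyle E_\ell\sup_{f\in\mathcal F}\Big(E_\theta\,e_j(f)-\frac1N\sum_r\gamma_r\,e_j(f)(z_r)\Big)\le\eta/4$.*

*Proof:* (a) Fix the instances and $K\in(0,B]$. Put
$$d_K=\lfloor32B^2K^{-2}\ln(2N)\rfloor+1\le34B^2K^{-2}\ln(2N).$$
Each $f\in\mathcal F$ is a convex combination of $0$ and the functions $\pm BR_p$. Average $d_K$ independent draws from this combination. By Hoeffding's inequality, the average differs from $f$ by more than $K/4$ at a given instance with probability less than $1/N$. So some such average $\hat f$ is within $K/4$ of $f$ at every instance. The set $Q=\{r:|\hat f(z_r)|>3K/4\}$ then satisfies
$$\{r:|f(z_r)|>K\}\subseteq Q\subseteq\{r:|f(z_r)|>K/2\}.$$

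The sets defined in this way by all averages of $d_K$ terms form a family that does not depend on $\gamma$. It contains $\emptyset$ and has at most $(3m)^{d_K}$ members. Let $Y_K\ge0$ be the maximum of $\sum_{r\in Q}(\frac12-\gamma_r)$ over the family. Since $Ee^{1/2-\gamma_r}=e^{1/2}(1-e^{-2})/2<1$, Jensen's inequality gives $EY_K\le d_K\ln(3m)$. For all $f\in\mathcal F$,
$$\#\{r:|f(z_r)|>K\}\le2\sum_r\gamma_r\mathbf 1[|f(z_r)|>K/2]+2Y_K .$$

Multiply by $2K$ and integrate over $K\in(0,B]$, using the trivial bound $N$ on the left side when $K<B/\sqrt N$. This gives
$$N\|f\|_N^2\le B^2+8N\|f\|_\gamma^2+4\int_{B/\sqrt N}^BKY_K\,dK .$$
The last term has mean at most $68B^2H^3$. So the expectation in (a) is at most $70B^2H^3/N=1120H^3/\Gamma\le\eta$.

(b) The variable $\gamma_re_j(f)(z_r)$ has mean $E_\theta e_j(f)$ and is a 4-Lipschitz function of $f(z_r)$. We use three standard facts [24, Lemmas 26.2, 26.9, 26.11]. The expected supremum is at most twice the Rademacher average of the class. Composition with 4-Lipschitz maps multiplies that average by at most 4. The Rademacher average of $\mathcal F$ is at most $B\sqrt{2\ln(2m)/N}$. The resulting bound is at most $32\sqrt{2H/\Gamma}\le\eta/4$, as $H\ge4$. □

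Let $\varphi_j=E_\theta(Z_j-g_j)^2\in[0,1]$ be the error of predictor $j$ before the round, and let $\varphi_j^+$ be its error after the round. A large fit $f_j$ forces this error to fall.

**Theorem 4.** *For $0\le j<m$,*
$$E_\ell\|f_j\|_\gamma^2\le\varphi_j-E_\ell\varphi_j^++\eta,\qquad E_\ell\|f_j\|_N^2\le8(\varphi_j-E_\ell\varphi_j^+)+9\eta .$$

*Proof:* Given the output of *WeakFit*, the value of $\tilde f_j$ at any point has mean $f_j$. Its variance is at most $\frac WN\sum_p(a^j_p)^2/w_p\le B^2/N$. Since $e_j$ is 2-Lipschitz and $2B/\sqrt N\le\eta/4$,
$$E_\ell\varphi_j^+\le E_\ell E_\theta\,e_j(f_j)+\eta/4.$$
Clipping moves a number closer to $Z_j$, so $e_j(f_j)\le(R_j-f_j)^2$. Also $f_j\in\mathcal F$ by Theorem 2(a). Theorems 3(b) and 2(c) now give
$$E_\ell\varphi_j^+\le E_\ell\|R_j-f_j\|_\gamma^2+\eta/2\le\varphi_j-E_\ell\|f_j\|_\gamma^2+\eta/2 .$$
This proves the first claim, with $\eta/2$ to spare. The second follows from Theorem 3(a). □

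We come to the key inequality, which plays the role of the OR condition. Unless one of the two endpoints improves, on most instances either the target or the marker is already well predicted.

**Theorem 5.** *Consider a $(b,\sigma)$-perturbed network, a member $X_i\in\mathbf{MB}_T$ and a round $\ell$. Let $\mathcal E$ be an event determined by the data and coins of earlier rounds, on which $M_i$ is a candidate, say $Z_j$. Let $\Phi_\ell$ denote the sum of the errors of the predictors of $T$ and $M_i$ at the start of round $\ell$. Then, for every $\xi\in(0,1]$,*
$$b\,\mathbb E\big[\mathbf 1_{\mathcal E}\,E_\theta|R_0R_j|\big]\le\xi\,\mathbb P(\mathcal E)+\frac{24}\xi\,\mathbb E\big[\mathbf 1_{\mathcal E}(\Phi_\ell-\Phi_{\ell+1})\big]+\frac{55\eta}\xi .$$

*Proof:* Let $s=\partial\ln P_\theta/\partial\theta_i$. Then $E_\theta s=0$ and $|s|\le1$. Let $S$ be the sum of $s$ over the instances of round $\ell$, and $S'$ its sum over the earlier instances. We bound $\mathbb E[\mathbf 1_{\mathcal E}c_jS]$ from both sides.

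*Upper bound.* Let $F(\theta)=\mathbb E[\mathbf 1_{\mathcal E}c_j\mid\theta]$. The statistic $\mathbf 1_{\mathcal E}c_j$ is a function of the data and coins alone, and there are finitely many possible data sets. Differentiating their probabilities gives
$$\partial F/\partial\theta_i=\mathbb E[\mathbf 1_{\mathcal E}c_j(S+S')\mid\theta].$$
By Theorem 2(b), $|F|\le\mu H$. So the average of $\partial F/\partial\theta_i$ over $\theta_i\in[0,\sigma]$ is at most $2\mu H/\sigma$. Given $\theta$, the terms of $S'$ are independent, centered and bounded by 1. So $\mathbb E|\mathbf 1_{\mathcal E}c_jS'|\le\mu H\sqrt{N_{<\ell}}$. By (4),
$$\mathbb E[\mathbf 1_{\mathcal E}c_jS]\le\eta.\tag{6}$$

*Lower bound.* Fix $\theta$ and a history in $\mathcal E$. If $\gamma_r$ is set to zero, $c_j$ does not depend on $z_r$, and so it is uncorrelated with $s(z_r)$. Moreover, for $\gamma_r$ uniform on $[0,2]$ and any smooth $h$, integration by parts gives
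$$E[h(\gamma_r)-h(0)]=E[(2-\gamma_r)h'(\gamma_r)].$$
Apply this to $c_j$ as a function of $\gamma_r$, and use Theorem 2(d). We obtain the identity
$$E_\ell[c_jS]=E_\ell\,\frac1N\sum_r(2-\gamma_r)\,\big[s\,(R_0-f_0)(R_j-f_j)\big](z_r).\tag{7}$$

As $g_0$ and $g_j$ take values in $[0,1]$, we have $R_0=(2T-1)|R_0|$ and $R_j=(2M_i-1)|R_j|$. So (1) gives $sR_0R_j\ge b|R_0R_j|$. Since $2-\gamma_r$ has mean 1 and is independent of $z_r$, this term contributes at least $b\,E_\theta|R_0R_j|$ to (7). At each instance, the remaining terms have absolute value at most
$$2\big(|f_0|+|f_j|+|f_0f_j|\big)\le\xi+\frac3\xi\,(f_0^2+f_j^2).$$
Theorem 4, applied to both $0$ and $j$, now gives
$$E_\ell[c_jS]\ge b\,E_\theta|R_0R_j|-\xi-\frac3\xi\big(8(\Phi_\ell-E_\ell\Phi_{\ell+1})+18\eta\big).$$
Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and compare with (6). □

We can now prove the main result. It assumes nothing beyond Definition 1.

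**Theorem 6.** *Consider a $(b,\sigma)$-perturbed network with total influence at most $\Lambda$, and let $\varepsilon\in(0,1)$. Run BoostMB in full mode with $L=\lceil(6720\Lambda/(b\varepsilon^2))^2\rceil$, $\eta=1/L$ and $\rho=\varepsilon/4$. Then*
$$\mathbb E\,\Delta(\mathbf A)\le\varepsilon,$$
*where the defect is computed under $P_\theta$. The algorithm uses $N^*\le\sigma^{-2}(L\ln(n/\sigma))^{O(L)}$ instances, returns at most $2N^*$ features, and runs in time $n^2\,\mathrm{poly}(N^*)$.*

*Proof:* The resource bounds follow from (3) and Section 6. Below, a bar denotes $\mathbb E$ followed by the average over the $L$ rounds. Take $\xi=L^{-1/2}$ and let $\mathcal E$ be the sure event in Theorem 5. The differences of $\Phi$ telescope and $0\le\Phi\le2$. So, for every marker $Z_j=M_i$,
$$\overline{E_\theta|R_0R_j|}\le\frac{104}{b\sqrt L}.\tag{8}$$

At the start of a round, round the predictors to obtain guesses $\hat T,\hat M_i\in\{0,1\}$. Decode the guessed markers into guesses $\hat X_i$ for all members. Let $\Omega$ be the set of instances with $g_0\le\rho$ or $g_0\ge1-\rho$. Define $\hat\pi=\hat T$ on $\Omega$, and $\hat\pi=\pi_\theta((\hat X_i)_i)$ elsewhere. This function is used only in the analysis.

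Write $\pi=P_\theta(T=1\mid\mathbf X)$. Since $\hat\pi$ depends only on features in the final set $\mathbf A$,
$$|\pi-E_\theta[\pi\mid\mathbf A]|\le|\pi-\hat\pi|+E_\theta\big[\,|\pi-\hat\pi|\mid\mathbf A\big].$$
Hence, in every round,
$$\tfrac12\Delta(\mathbf A)\le E_\theta|\pi-\hat\pi|\le P_\theta(\Omega,\,T\ne\hat T)+\sum_i\Lambda_i\,P_\theta(\Omega^c,\,X_i\ne\hat X_i).\tag{9}$$

Outside $\Omega$ we have $|R_0|\ge\rho$, and a wrong guess of the marker $Z_j$ implies $|R_j|\ge1/2$. Each $\hat X_i$ uses at most two markers. By (8),
$$\overline{P_\theta(\Omega^c,\,X_i\ne\hat X_i)}\le\frac{416}{b\rho\sqrt L}.$$

For the first term of (9), the definition of $R_m$ gives $R_0R_m\le\rho-\mathbf 1[\Omega,\,T\ne\hat T]$ at every instance. So $P_\theta(\Omega,T\ne\hat T)\le\rho-E_\theta[R_0R_m]$. By Theorem 2(b), (4) and $|f_0|\le\xi+f_0^2/\xi$,
$$-E_\theta[R_0R_m]=-E_\ell\big[c_m+\langle f_0,R_m\rangle_\gamma\big]\le\eta+\xi+E_\ell\|f_0\|_\gamma^2/\xi .$$
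Telescoping the first bound of Theorem 4 gives $\overline{\|f_0\|_\gamma^2}\le2/L$. So the first term of (9) averages to at most $\rho+4/\sqrt L$. Altogether,
$$\mathbb E\,\Delta(\mathbf A)\le2\rho+\frac8{\sqrt L}+\frac{832\,\Lambda}{b\rho\sqrt L}\le2\rho+\frac{840\,\Lambda}{b\rho\sqrt L}\le\varepsilon.\qquad\square$$

Theorem 6 also covers random local tables. Suppose the tables of $T$ and its children are drawn from a prior with a density, while the other tables are fixed arbitrarily. Given $\delta>0$, the perturbation (2) translates the log-odds, so for small $\sigma$ it changes the prior by at most $\delta$ in total variation. For small $b$, condition (1) holds with prior probability at least $1-\delta$. The expected defect under the original prior is then at most $\varepsilon+2\delta$, taking $\Lambda=k$. The required $b$ and $\sigma$ depend on $\delta$, the prior and the local graph, but not on $n$ or the rest of the network.

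A member that is determined by other features may rightly be replaced by them. When this is not possible, the members themselves are selected. To state this, write $\mathbf X_{-i}$ for all features except $X_i$, and define
$$\alpha_i=\inf_\theta\ E_\theta\min_{t,x\in\{0,1\}}P_\theta(T=t,\,X_i=x\mid\mathbf X_{-i}).$$

**Theorem 7.** *Consider a $(b,\sigma)$-perturbed network with $\alpha_i\ge\alpha>0$ for all $X_i\in\mathbf{MB}_T$, and let $\delta\in(0,1)$. Put $\xi=b\alpha/2$ and $L'=\lceil48\xi^{-2}\ln(2k/(\alpha\delta))\rceil$. Run BoostMB in local mode with $L=2L'$, $\eta=\alpha\xi^2\delta/(144k)$ and $\rho=1/4$. Then*
$$\mathbb P(\mathbf{MB}_T\subseteq\mathbf A)\ge1-\delta.$$
*The algorithm returns at most $2N^*$ features in time $n\,\mathrm{poly}(N^*)$. For fixed $b,\alpha,\delta$, it uses $N^*\le\sigma^{-2}(2k\ln(n/\sigma))^{O(\ln2k)}$ instances.*

*Proof:* The resource bounds again follow from (3) and Section 6. Let $\mathbf A_\ell$ be the selected set at the start of round $\ell$.

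For $X_i\in\mathbf{PC}_T$ and $1\le\ell\le L'+1$, let $\mathcal E_\ell=\{X_i\notin\mathbf A_\ell\}$. For a spouse $X_i$ and $L'+1\le\ell\le2L'+1$, let
$$\mathcal E_\ell=\{X_{c(i)}\in\mathbf A_{L'+1},\ X_i\notin\mathbf A_\ell\}.$$
In both cases the events decrease with $\ell$, and $M_i$ is a candidate $Z_j$ on $\mathcal E_\ell$.

On $\mathcal E_\ell$, the predictors $g_0$ and $g_j$ are functions of $\mathbf X_{-i}$. Given $\mathbf X_{-i}$, the marker $M_i$ is a bijective function of $X_i$. Since $\sum_{t,z\in\{0,1\}}|t-g_0|\,|z-g_j|=1$, it follows that $E_\theta|R_0R_j|\ge\alpha$. Consequently $2\alpha\le\Phi_\ell\le2$ on $\mathcal E_\ell$.

As $b\alpha=2\xi$, Theorem 5 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_\ell}(\Phi_\ell-\Phi_{\ell+1})\big]\ge\frac{\xi^2}{24}\,\mathbb P(\mathcal E_\ell)-3\eta .$$
Put $u_\ell=\mathbb E[\mathbf 1_{\mathcal E_\ell}\Phi_\ell]\le2\,\mathbb P(\mathcal E_\ell)$. Because $\mathcal E_{\ell+1}\subseteq\mathcal E_\ell$,
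$$u_{\ell+1}\le(1-\xi^2/48)\,u_\ell+3\eta .$$
After $L'$ steps, $u_\ell\le2e^{-\xi^2L'/48}+144\eta/\xi^2\le2\alpha\delta/k$. So the last event of each sequence has probability at most $\delta/k$.

If none of these $k$ events occurs, all parents and children are selected within $L'$ rounds, and all spouses within $2L'$ rounds. □

The networks used in Theorem 1 have $\alpha_i\ge1/8$ and all entries in $[1/4,3/4]$. So the perturbation in Theorem 7 cannot be replaced by faithfulness: without it, $2^{k/2}$ instances are needed.

## 6 Computational Cost

We count arithmetic operations and evaluations of elementary functions. It suffices to show that a round costs $m\,\mathrm{poly}(N^*)$. Indeed, $m\le n^2$ in full mode and $m=O(nN^*)$ in local mode.

Each predictor is stored as its sequence of updates. Replaying the updates in order evaluates all predictors on one instance in $O(mN^*)$ operations.

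For *WeakFit*, let $\Xi$ be the $N\times m$ matrix with entries $\sqrt{\gamma_r/N}\,R_p(z_r)$ and columns $\Xi_p$. Let $y$ have entries $\sqrt{\gamma_r/N}\,R_0(z_r)$. The vector $u=y-\Xi a^0$ satisfies $\Xi^\top u=c$. By (5), it is the minimizer of
$$\tfrac12\|u-y\|^2+\frac\mu m\sum_p\cosh\big(\Xi_p^\top u/\mu\big).$$
This function of $N$ variables is 1-strongly convex. On the ball of radius 2, which contains the minimizer, it is at most $e^{O(1/\mu)}$. Its value and gradient cost $O(mN)$ operations.

For a convex function bounded by $V$ on a ball in $\mathbb R^N$, the ellipsoid method reaches value error $\tau$ in $O(N^2\ln(2V/\tau))$ steps [25, Theorem 2.4]. Since $1/\mu\le\sqrt N$, we can find $u$ to within $\zeta=N^{-5}$ in $m\,\mathrm{poly}(N)$ operations. The quantities needed in Phase III are then
$$w_p=\frac{\cosh(c_p/\mu)}m,\qquad\frac{a^0_p}{w_p}=\tanh(c_p/\mu),\qquad\frac{a^j_p}{w_p}=\Xi_p^\top(\Xi D\Xi^\top+\mu I)^{-1}\Xi_j\quad(j\ge1).$$
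The ratios are needed only for the $N$ drawn indices $p$, so this also costs $m\,\mathrm{poly}(N)$.

It remains to account for the error $\zeta$. It changes each weight by a factor $e^{O(\zeta/\mu)}$ and each ratio by $O(\zeta/\mu^2)$. The law of the drawn indices therefore changes by $O(N^{-2})$ in total variation. For the same indices, each $\tilde f_j$ changes by $O(N^{-2})$. The spare $\eta/2$ in Theorem 4 absorbs these errors, after dividing $\zeta$ by an absolute constant if necessary. The rest of the proof uses the exact minimizers only as objects of analysis, and is unaffected.

## 7 Discussion and Conclusion

We have shown that deterministic relationships among the features need not be detected, limited in size or assumed away in order to filter features efficiently. One random parameter per boundary member is enough to reduce $n$ features to a polylogarithmic approximate blanket in nearly quadratic time. When the target and each member remain jointly uncertain given the other variables, the whole boundary is retained with far fewer instances than faithfulness alone allows.

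The results have three limitations. First, the powers of $\log n$ are very large, and we make no claim about practical performance. Second, BoostMB is a filter, like the first phase of MBOR, and its output is not minimal. Under Theorem 7, a subsequent search for the boundary can be confined to $\mathbf A$. Under Theorem 6 alone, we do not know how to extract a blanket of size $k$, or a nearly optimal classifier, equally fast. Third, the cost grows as the tables of $T$ and its children themselves approach determinism. At $b=0$, the perturbation (2) may do nothing, and the task includes learning sparse parities from polylogarithmically many instances.

The main remaining question is whether the number of instances can be made polynomial in $k$, $1/\varepsilon$ and $\log n$ without increasing the exponent of $n$ in the running time.

## References

[1] Koller, D., Sahami, M.: Toward optimal feature selection. In: ICML (1996)

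[2] Tsamardinos, I., Aliferis, C.F., Statnikov, A.: Algorithms for large scale Markov blanket discovery. In: FLAIRS, pp. 376–381 (2003)

[3] Peña, J.M., Nilsson, R., Björkegren, J., Tegnér, J.: Towards scalable and data efficient learning of Markov boundaries. International Journal of Approximate Reasoning 45(2), 211–232 (2007)

[4] Rodrigues de Morais, S., Aussem, A.: A novel scalable and data efficient feature subset selection algorithm. In: ECML PKDD, Part II, LNAI 5212, pp. 298–312 (2008)

[5] Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM 51(3) (2004)

[6] Meek, C.: Strong completeness and faithfulness in Bayesian networks. In: UAI (1995)

[7] Uhler, C., Raskutti, G., Bühlmann, P., Yu, B.: Geometry of the faithfulness assumption in causal inference. Annals of Statistics 41(2) (2013)

[8] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994)

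[9] Beretta, L., Harms, N., Koch, C.: Feature selection and junta testing are statistically equivalent. In: SODA (2026). arXiv:2505.04604

[10] Statnikov, A., Lytkin, N.I., Lemeire, J., Aliferis, C.F.: Algorithms for discovery of multiple Markov boundaries. Journal of Machine Learning Research 14 (2013)

[11] Lemeire, J., Meganck, S., Cartella, F., Liu, T.: Conservative independence-based causal structure learning in absence of adjacency faithfulness. International Journal of Approximate Reasoning 53(9) (2012)

[12] Lee, L.K., Krishnamoorthy, R., Piatkowski, N.: High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. In: UAI (2026). arXiv:2607.26357

[13] Fan, J., Lv, J.: Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society B 70(5) (2008)

[14] Klivans, A., Meka, R.: Learning graphical models using multiplicative weights. In: FOCS (2017)

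[15] Hamilton, L., Koehler, F., Moitra, A.: Information theoretic properties of Markov random fields, and their algorithmic applications. In: NeurIPS (2017)

[16] Gaitonde, J., Moitra, A., Mossel, E.: Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284 (2024)

[17] Kalai, A.T., Samorodnitsky, A., Teng, S.-H.: Learning and smoothed analysis. In: FOCS (2009)

[18] Chandrasekaran, G., Klivans, A.: Learning juntas under Markov random fields. arXiv:2506.00764 (2025)

[19] Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: CCC (2009)

[20] Ghai, U., Hazan, E., Singer, Y.: Exponentiated gradient meets gradient descent. In: ALT (2020)

[21] Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)

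[22] Cai, T.T., Wang, Y., Zhang, L.: Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152 (2023)

[23] Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: A new explanation for the effectiveness of voting methods. Annals of Statistics 26(5) (1998)

[24] Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)

[25] Bubeck, S.: Convex optimization: Algorithms and complexity. Foundations and Trends in Machine Learning 8(3–4) (2015)
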